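# Three job sizes versus four: tight lift-and-project bounds for scheduling identical machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurpisz et al. (Math Program 172:231–248, 2018) used instances with 15 job sizes to show that the configuration LP for scheduling identical machines keeps a constant integrality gap after linearly many rounds of lift-and-project. We show that the number of sizes can be reduced to four and no further, and we determine what happens with three. For $n$ jobs of three distinct sizes, $\Theta(\sqrt n)$ rounds are necessary and sufficient in the worst case to close the gap, and the worst-case gap after $r$ rounds is $1+\Theta(1/r^2)$. With the four sizes $4,6,7,9$, a gap of at least $19/18$ survives $\Omega(n)$ rounds. The upper bounds hold for the linear Lovász–Schrijver hierarchy and the lower bounds for the Lasserre hierarchy. They hold whether configurations are multisets of sizes or sets of jobs.

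**Keywords** Identical machine scheduling · Configuration LP · Lovász–Schrijver · Lasserre · Lattice polytopes

**Mathematics Subject Classification** 68W25 · 90C05 · 90C22 · 52B20

## 1 Introduction

### Scheduling

An instance of $P||C_{\max}$ consists of $m$ identical machines and $n$ jobs of positive sizes. The task is to assign the jobs so that the largest machine load, the *makespan*, is minimal. We denote the distinct sizes by $p_1<\dots<p_d$ and the vector of their multiplicities by $b\in\mathbb Z^d$. The problem has a polynomial-time approximation scheme [4]. For fixed $d$ it can be solved exactly in polynomial time, even when $b$ is written in binary [2]. We study how the strength of its convex relaxations depends on $d$.

**Configuration LP** Given a target makespan $T$, a *configuration* is a vector $C\in\mathbb Z^d_{\ge0}$ with $p\cdot C\le T$. The configuration LP has a variable for each machine $i$ and each configuration $C$:

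$$[\mathrm{clp}(T)]:\qquad \sum_C y_{iC}=1\ \text{ for every } i,\qquad \sum_{i,C}y_{iC}\,C=b,\qquad y\ge0 .$$

A second version has a variable for each machine $i$ and each set $S$ of jobs of total size at most $T$:

$$[\mathrm{slp}(T)]:\qquad \sum_S y_{iS}=1\ \text{ for every } i,\qquad \sum_i\sum_{S\ni j}y_{iS}=1\ \text{ for every job } j,\qquad y\ge0 .$$

The *type* of $S$ is the configuration that counts its jobs of each size.

**Integrality gap** The gap of a relaxation on an instance is $\mathrm{OPT}/T^*$, where $T^*$ is the least $T$ for which the relaxation is nonempty. The gap is *closed* if $T^*=\mathrm{OPT}$.

### Linear and semidefinite hierarchies

**Hierarchies** We consider the Lovász–Schrijver hierarchies LS and LS₊ [10], the Sherali–Adams hierarchy SA [15], and the Lasserre hierarchy [8]. Levels are numbered as in Laurent [9], who shows that at each level Lasserre is the strongest of the four and LS is the weakest.

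**Positive results** For $d\le2$ the configuration LP has no gap, because lattice polygons have the integer decomposition property. McCormick, Smallwood and Spieksma [11] study this case. For every $d$, Kurpisz et al. [7] show that $m$ rounds of LS close the gap of clp.

**Negative results** Kurpisz et al. [7] prove that clp has gap at least $1024/1023$ after $\Omega(n)$ rounds of SA or LS₊. Their instances have 15 sizes, one for each edge of the Petersen graph, which was also used for bin packing in [1]. They leave the corresponding question for slp open. Verdugo, Verschae and Wiese [17] extend the bound for clp to the Lasserre hierarchy, on the same instances.

Larger gaps for the unlifted clp follow from cutting stock instances without the integer round-up property [5, 13]. For example, the instances of capacity 16 of Ripatti and Kartak [14] give $17/16$. Geometrically, a gap instance is a hole in the semigroup generated by the configurations. Katthän [6] shows that the holes of general three-dimensional lattice polytopes can lie arbitrarily deep. These works do not consider hierarchies.

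### Our results

We ask how many sizes are needed for the phenomenon found in [7], and what remains of it with fewer. Fix one of the two LPs and one of the four hierarchies. Let $\gamma_d(r)$ be the supremum of the gap after $r$ rounds over instances with at most $d$ sizes. Let $\rho_d(n)$ be the least number of rounds that closes the gap on every instance with at most $d$ sizes and at most $n$ jobs.

**Theorem 1** *For both* clp *and* slp*, and for each of* LS, LS₊, SA *and Lasserre:*

(i) $\rho_3(n)=\Theta(\sqrt n)$.

(ii) $\gamma_3(r)=1+\Theta(1/r^2)$.

(iii) *For every $r\ge1$ there is an instance with four sizes and $O(r)$ jobs whose gap after $r$ rounds is at least $19/18$. Moreover, $\rho_d(n)=\Theta(n)$ for all $d\ge4$.*

All implied constants are absolute. Together with the known case $d\le2$, this gives three regimes.

| Number of sizes | Worst gap after $r$ rounds | Rounds to close the gap |
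|---|---|---|
| $d\le2$ | $1$ | $0$ |
| $d=3$ | $1+\Theta(1/r^2)$ | $\Theta(\sqrt n)$ |
| $d\ge4$ | at least $19/18$ | $\Theta(n)$ |

Thus both features of the lower bound in [7], the constant gap and the linear number of rounds, first appear at four sizes. Part (iii) also shows that passing to sets of jobs does not remove them.

The main work lies in the upper bounds for three sizes, which we prove in Sects. 3 and 4. The lower bounds are proved in Sect. 2.

### The hard instances

Each instance consists of an odd number $k$ of identical *blocks*. A block has two machines and a list of jobs, chosen so that any two blocks together can be scheduled on their four machines with makespan $T$.

**Three sizes** For odd $q\ge3$, let

$$T=2q(2q-1),\qquad p=\bigl(2q,\ 4q-2,\ q(2q-1)\bigr).$$

A block has multiplicity vector $(2q-2,\ (q+1)/2,\ 1)$. Twice this vector is the sum of the configurations

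$$(2q-1,0,0),\qquad(0,q,0),\qquad(0,0,2),\qquad(2q-3,1,0),$$

whose loads are $T,T,T$ and $T-2$. Hence a block has total size $2T-1$. The instance $I_q$ has $k=q-2$ blocks, and so $\Theta(q^2)$ jobs.

**Four sizes** Let $T=18$, and let a block have the jobs $4,4,6,6,7,9$. Two blocks can be scheduled as

$$\{9,9\},\qquad\{6,6,6\},\qquad\{4,7,7\},\qquad\{4,4,4,6\}.$$

The instance $J_k$ has $k$ blocks, and so $6k$ jobs.

Such blocks are familiar in cutting stock, and we claim no novelty for them. The instance $I_3$ is the classical example with sizes $6,10,15$ and capacity 30; see [13] for families of this kind. The sizes $4,6,7,9$ with capacity 18 occur in [5]. What we need is that the obstruction survives in many copies of the block.

## 2 Integrality gaps for Lasserre (Theorem 1, lower bounds)

**Lemma 1** *For odd $q$ and $k$, the instances $I_q$ and $J_k$ have optimal makespan at least $T+1$.*

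*Proof* All sizes are integers, so it suffices to exclude makespan $T$. In both instances the number of jobs of size $T/2$ is odd. A schedule of makespan at most $T$ would therefore have a machine with exactly one of them.

In $J_k$ the total size is $18m$, so this machine must be full. However, no multiset of the sizes $4,6,7$ sums to 9.

In $I_q$ the total idle time is $q-2$. Suppose the machine has $\alpha$ jobs of size $2q$ and $\beta$ jobs of size $4q-2$, and put $j=\alpha+2\beta$. Its idle time is

$$q(2q-1-2j)+2\beta .$$

If $j\le q-1$, this is at least $q$, which exceeds the total. If $j=q$, it equals $2\beta-q$, which is negative because $2\beta\le j$ and $q$ is odd. If $j>q$, it is at most $(2q-1)(q-j)<0$. Each case is impossible. □

Level $r$ of the Lasserre hierarchy is nonempty for either LP if there is a *pseudoexpectation of degree* $2r+2$. This is a linear functional $\tilde{\mathbb E}$ on the polynomials of at most that degree such that $\tilde{\mathbb E}1=1$, squares have nonnegative value, and all multiples of the LP equations and of the polynomials $y_e^2-y_e$ have value zero. The conditions for $y_e\ge0$ then follow from $\tilde{\mathbb E}[y_ef^2]=\tilde{\mathbb E}[(y_ef)^2]$.

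We use the lower bound for perfect matchings in an odd clique. A different reduction from matchings to scheduling was used for extension complexity in [16].

**Theorem 2** (Grigoriev [3]; see also Potechin [12]) *For odd $k$ there is a pseudoexpectation of degree $\Omega(k)$ for the following equations, in variables $x_{uv}=x_{vu}$ indexed by the edges of $K_k$:*

$$x_{uv}^2=x_{uv},\qquad x_{uv}x_{uv'}=0\quad(v\ne v'),\qquad \sum_{v\ne u}x_{uv}=1 .$$

**Lemma 2** *Suppose an instance consists of an odd number $k$ of blocks, any two of which can be scheduled on their own machines with makespan at most $T$. Then $\mathrm{slp}(T)$ and $\mathrm{clp}(T)$ remain nonempty after $\Omega(k)$ rounds of Lasserre.*

*Proof* Fix such a schedule $\sigma_{uv}$ for every unordered pair of blocks. For a machine $i$ of block $u$, substitute

$$y_{iS}=\sum_{v:\ \sigma_{uv}\text{ assigns }S\text{ to }i}x_{uv}.$$

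Then $y_{iS}^2-y_{iS}$ is a linear combination of the first two kinds of equations in Theorem 2. Also, $\sum_Sy_{iS}=\sum_vx_{uv}$. A job $j$ of block $u$ occurs exactly once in each $\sigma_{uv}$ and in no other of the fixed schedules. Hence $\sum_i\sum_{S\ni j}y_{iS}=\sum_vx_{uv}$.

The substitution is linear, so composing it with the functional of Theorem 2 gives a pseudoexpectation of the same degree for $\mathrm{slp}(T)$. For $\mathrm{clp}(T)$, let $y_{iC}$ be the sum of the $y_{iS}$ over the sets $S$ of type $C$, and argue in the same way. □

*Proof of the lower bounds in Theorem 1* By Lemmas 1 and 2, the instance $I_q$ has gap at least $1+1/(4q^2)$ after $\Omega(q)$ rounds. Taking $q=\Theta(\sqrt n)$ gives the lower bound in (i), and taking $q=\Theta(r)$ gives the one in (ii). Likewise, $J_k$ has gap at least $19/18$ after $\Omega(k)$ rounds, which gives the lower bounds in (iii). □

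## 3 Closing the gap with LS (Theorem 1(i))

We use one standard property of LS [9, 10]. If $y$ belongs to level $r\ge1$ and $y_e>0$, then some $y'$ in level $r-1$ has $y'_e=1$ and agrees with $y$ wherever $y$ is 0 or 1.

**Definition 1** A *state of level $r$* is a point $y$ of the $r$th LS relaxation, together with a set of *fixed* machines on which $y$ is integral. The other machines are *free*. The *support* is the set of configurations (for slp, of types) used with positive weight on some free machine. The *hull* of the state is the convex hull of its support.

Suppose a state has $m'\geq1$ free machines and hull $Q$. The *residual vector* $b'$, obtained from $b$ by subtracting the configurations of the fixed machines, lies in $m'Q$.

To *condition* on a configuration in the support, we apply the property above to a free machine that uses it, and then fix that machine. This costs one level, and the support can only shrink. After at most $n$ conditionings on nonzero configurations, all jobs are scheduled. Thus $\rho_d(n)\le n$, which completes the proof of Theorem 1(iii).

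From now on $d=3$. Instances with fewer sizes have no gap by Lemma 4 below. We call the instance *feasible* if it has a schedule of makespan at most $T$. The key statement is the following.

**Lemma 3** *There is an absolute constant $c$ with the following property. If $N$ is a positive integer and some state of level at least $cN$ has its hull in $[0,N]^3$, then the instance is feasible.*

We first deduce the upper bound from it.

*Proof of Theorem 1(i)* As long as the support contains a configuration with more than $\sqrt n$ jobs, condition on one. This happens at most $\sqrt n$ times, since the residual vector stays nonnegative. Then apply Lemma 3 with $N=\lceil\sqrt n\rceil$. □

We now collect the tools for Lemma 3. The first is standard and follows by cutting a lattice polygon into unimodular triangles.

**Lemma 4** *If $Q$ is a lattice polytope of dimension at most two and $k$ is a nonnegative integer, then every lattice point of $kQ$ is a sum of $k$ lattice points of $Q$.*

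Consequently, in an infeasible instance every state has a three-dimensional hull.

Let $P$ be the convex hull of all configurations. When the LP is nonempty, $P$ contains $0$ and the unit vectors $e_1,e_2,e_3$. Write $\pi(x)=(x_2,x_3)$, and think of $e_1$ as pointing upwards.

A point $z\in\mathbb Z^3$ is *usable* if $z=x-te_1$ for some $x\in P$ and $t\ge0$. Replacing its first coordinate by $\max(z_1,0)$ gives a configuration that dominates $z$. So the instance is feasible whenever some sum of $m$ usable points dominates $b$.

**Lemma 5** *If $b+te_1\in mP$ for some $t\ge1$, then the instance is feasible.*

*Proof* Take $t$ maximal. Then $b+te_1\in mF$ for a facet $F$ of $P$ on which $\pi$ is injective. Write $b+te_1$ as a nonnegative combination of three vertices of $F$, with coefficients summing to $m$. Assign machines according to the integer parts of these coefficients.

This leaves $k\le2$ machines and an integer vector $s$ with $s+te_1\in kF$. If $k=0$, then $s\le0$ and we are done. Otherwise, Lemma 4 writes $\pi s$ as a sum of $k$ lattice points of $\pi F$. Their lifts to $F$ sum to $s+te_1$. Rounding down the first coordinates of the lifts gives $k$ usable points with sum $s+je_1$, where $j$ is an integer and $j>t-2\ge-1$. Hence $j\ge0$. □

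**Definition 2** For a three-dimensional lattice polytope $Q$, let $\|\cdot\|$ be the norm with unit ball $Q-Q$. A pair $(s,k)\in\mathbb Z^3\times\mathbb Z_{>0}$ is *$K$-deep in $Q$* if

$$s+K(Q-Q)\subseteq kQ .$$

The sum of a $K$-deep pair and a $K'$-deep pair is $(K+K')$-deep. Depth lets us fill all machines but one and choose the leftover point approximately.

**Lemma 6** *Let $(s,k)$ be $K$-deep in $Q$. Let $C_1,\dots,C_j$ be lattice points of $Q$, and let $x\in\mathbb R^3$ be at distance at most $K-j-1$ from $Q$. Then there are lattice points $C_{j+1},\dots,C_{k-1}$ of $Q$ such that the leftover $z=s-\sum_{i<k}C_i$ satisfies $\|z-x\|\le3$.*

*Proof* Comparing widths gives $k\ge2K>j+1$. Let $\varphi$ be a linear function with maximum $\mu$ and width $\omega$ on $Q$. Then

$$\varphi(s)\le k\mu-K\omega,\qquad \varphi(C_i)\ge\mu-\omega,\qquad \varphi(x)\ge\mu-(K-j)\omega .$$

Since $\varphi$ is arbitrary, $s-\sum_{i\le j}C_i-x\in(k-j-1)Q$.

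Write this vector as a nonnegative combination of four vertices with coefficients summing to $k-j-1$. The fractional parts of the coefficients sum to an integer that is at most 3. Keep the integer parts, and replace the rest by that many copies of any vertex. The error lies in $3(Q-Q)$. □

**Lemma 7** *Fix $K$, and suppose the instance is infeasible. Starting from a state with hull in $[0,N]^3$, we can perform $O_K(\log 2N)$ conditionings so that the following holds. For the hull $Q$ of some intermediate state, some $k$ machines fixed after that state have configurations with sum $s$, and $(s,k)$ is $K$-deep in $Q$.*

*Proof* We work in phases. Let $Q$ be the hull at the start of a phase. Choose affine coordinates in which a tetrahedron of maximum volume in $Q$ is the standard simplex. Then $Q\subseteq[-1,1]^3$ and $\operatorname{vol}Q\ge1/6$. If the current hull ever has less than half the volume of $Q$, we start a new phase.

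Plane sections of the cube have area less than 10. So during the phase the current hull has Euclidean width at least $1/120$ in every direction, and it has a vertex at distance at least $1/240$ from any given plane.

Condition in groups of four. Within a group, choose each configuration after the first at distance at least $1/240$ from the affine hull of its predecessors. A complete group spans a tetrahedron of volume at least $240^{-3}/6$ inside the cube. This tetrahedron contains a ball of absolute constant radius about its centroid. The group is therefore $\alpha$-deep in $Q$ for an absolute constant $\alpha>0$.

We stop when a phase has completed $\lceil K/\alpha\rceil$ groups. In the original coordinates all hulls have volume between $1/6$ and $N^3$, so there are $O(\log2N)$ phases. □

In any later state, we call these $k$ machines together with the free machines the *pool*. Since $b'\in m'Q$, the pair $(s+b',k+m')$ of the pool is still $K$-deep in $Q$.

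**Definition 3** A *move* is a nonzero vector $v\in\mathbb Z^3$ together with a set of fixed machines whose configurations can be replaced so that their sum changes by $v$ or by $-v$, as we choose. To *apply* $v$ to a point $z$ held by another machine, we replace $z$ by $z+v$ and change that sum by $-v$.

For example, two machines with configurations $C\ne C'$ give the move $C-C'$. Different moves will always use disjoint sets of machines outside the pool. In an infeasible instance every move satisfies $\pi v\ne0$, by Lemma 5.

**Lemma 8** *Suppose the instance is infeasible. Let $Q$ be the hull of a state, let $\Pi=\pi Q$, and let $|\cdot|$ be the norm on $\mathbb R^2$ with unit ball $\Pi-\Pi$. From any later state, $O(1)$ conditionings produce a move $v$ on newly fixed machines with $|\pi v|\le1/100$.*

*Proof* In a normed plane, a ball of radius $t\ge1$ can be covered by $O(t^2)$ sets of diameter $1/100$. Cover $\Pi$ by $L=O(1)$ such sets. Choose a constant integer $H$ such that the ball of radius $3H$ is covered by fewer than $(H+1)^3$ such sets.

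Condition on $3HL^4$ groups of four affinely independent configurations. This is possible because every hull is three-dimensional. If two distinct configurations among them project into the same set of the cover of $\Pi$, their difference is the required move.

Otherwise at most $L$ distinct configurations occur, so some group $(V_0,V_1,V_2,V_3)$ occurs at least $3H$ times. The vectors $\sum_{i=1}^3n_i(V_i-V_0)$ with $n_i\in\{0,\dots,H\}$ are distinct, and two of them have projections within $1/100$ of each other. Let $v$ be their difference. Its coefficients are at most $H$ in absolute value, so both $v$ and $-v$ can be realized by changing the multiplicities of $V_0,\dots,V_3$. □

### 3.1 The leftover point can be made usable

We now prove Lemma 3. The idea is to put the leftover point below the height of $Q$ and some distance to one side. Short moves then carry it along an almost straight line until it lies underneath $Q$. Each move has projected length at least $1/N$, so $O(N)$ moves suffice.

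The difficulty is that the line may only graze the projection of $Q$. When we cannot avoid this, $Q$ turns out to lie between two adjacent lattice planes, and we use moves within one of those planes.

*Proof of Lemma 3* Suppose the instance is infeasible. We derive a contradiction using $O(N)$ conditionings. Put

$$M=9000,\qquad R=5M,\qquad K=40M .$$

Apply Lemma 7 to obtain $Q$, and let $\Pi$, $\|\cdot\|$ and $|\cdot|$ be as above. The pool will be used only after all conditionings have been performed.

By duality of norms there is a linear *height* function $h$ with $|h(x)|\le\|x\|$ for all $x$ and $h(e_1)=\|e_1\|$. Every $a\in\mathbb R^2$ has a lift of norm $|a|$. Adding a multiple of $e_1$ to this lift shows that, for every real $\eta$, there is a point $x$ with

$$\pi x=a,\qquad h(x)=\eta,\qquad \|x\|\le2|a|+|\eta|. \tag{1}$$

**Short moves** Use Lemma 8 repeatedly, orienting each move $v$ so that $h(v)\le0$. Since $\Pi-\Pi\subseteq[-N,N]^2$, each move has *length* $|\pi v|\ge1/N$.

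The unit circle of $|\cdot|$ is a union of $O(R)$ arcs of diameter at most $1/(400R)$. After $O(N)$ conditionings, at least $8RN$ moves have directions in the same arc. We obtain a unit vector $u\in\mathbb R^2$ and two disjoint families of moves, each of total length at least $4R$, whose members satisfy

$$h(v)\le0,\qquad|\pi v|\le\frac1{100},\qquad\bigl|\pi v-|\pi v|\,u\bigr|\le\frac{|\pi v|}{400R}. \tag{2}$$

Let $\psi$ be a linear function on $\mathbb R^2$ that vanishes at $u$ and has width one on $\Pi$. Extend it to $\mathbb R^3$ through $\pi$. Then $|\psi(x)|\le|\pi x|\le\|x\|$.

Subtracting the same lattice vector from the point held by every machine affects neither depth nor moves. We may therefore assume that $0$ is a vertex of $Q$ and that $\psi(Q)=[0,1]$. Let $E$ be a vertex with $\psi(E)=1$. In these coordinates $|h|\le1$ on $Q$, and it is enough to give every pool machine a lattice point of $Q-\mathbb R_{\ge0}e_1$.

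Whenever we apply Lemma 6 to the pool, we prescribe $4M+1$ copies of $0$ and $4M$ copies of $E$. The choice of $K$ then permits every target of norm at most $6R$.

Write $\langle t\rangle$ for the distance from $t$ to the nearest integer. Call $z\in\mathbb Z^3$ *well placed* if, for some $\rho\in\{R,2R\}$,

$$|\pi z+\rho u|\le2M,\qquad h(z)\le-3M,\qquad\langle\psi(z)\rangle\ge1/16 .$$

**Claim** *A well placed point can be made usable by applying moves from one family and switching at most $2M$ machines between $0$ and $E$.*

To prove the claim, put $j=\lfloor\psi(z)\rfloor$, so that $|j|\le2M$. Replace $z$ by $z-jE$, and compensate by switching $|j|$ machines. Now

$$\psi(z)\in[1/16,15/16],\qquad|\pi z+\rho u|\le4M,\qquad h(z)\le-M .$$

The centroid $o$ of a planar convex body satisfies $o-\Pi\subseteq2(\Pi-o)$. Thus $\Pi$ contains the ball of radius $1/3$ about $o$. Shrinking this ball towards $0$ or $\pi E$ gives a ball of radius $1/48$ in $\Pi$ whose center $o'$ has $\psi(o')=\psi(z)$. Then $o'-\pi z=\mu u$ with $|\mu-\rho|\le4M+1$, so $0<\mu\le3R$.

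Apply moves until their total length first reaches $\mu$. The overshoot is at most $1/100$. By (2), the accumulated error in direction is also at most $1/100$. The new point therefore projects to within $1/50$ of $o'$, and hence into $\Pi$. Its height is at most $-M<-1$, so it lies below a point of $Q$. This proves the claim.

By (1), we can fix $x$ with $\pi x=-Ru$, $h(x)=-R$ and $\|x\|\le3R$.

**Case 1: some $g\in\mathbb Z^3$ has $\|g\|\le M$ and $\langle\psi(g)\rangle\ge1/4$.** Lemma 6 gives a leftover $z$ with $\|z-2x\|\le3$. If $\langle\psi(z)\rangle\ge1/16$, then $z$ is well placed and the claim yields a schedule.

Otherwise, take a lattice point within distance 3 of $x$. One exists because $Q-Q$ contains three independent lattice vectors. After adding $g$ to it if necessary, we have a lattice point $z'$ with

$$\|z'-x\|\le M+3,\qquad\langle\psi(z')\rangle\ge1/8 .$$

The point $z''=z-z'$ satisfies $\|z''-x\|\le M+6$ and $\langle\psi(z'')\rangle\ge1/16$. So both points are well placed. Replace $z$ and one copy of $0$ by $z'$ and $z''$, and apply the claim twice, once with each family. This yields a schedule.

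**Case 2: every $g\in\mathbb Z^3$ with $\|g\|\le M$ has $\langle\psi(g)\rangle<1/4$.** We first show that $\psi$ is close to an integral linear function.

Choose four vertices of $Q$ that span a tetrahedron of maximum volume, and let $g_1,g_2,g_3$ be its edge vectors at one vertex. Put $X=\{\sum\alpha_ig_i:|\alpha_i|\le1\}$. By maximality $Q-Q\subseteq2X$, and every point of $X$ has norm at most 3.

For $g\in X\cap\mathbb Z^3$ we thus have $\langle j\psi(g)\rangle<1/4$ for $j=1,\dots,M/3$. Steps shorter than $1/4$ cannot jump over the interval $[1/4,3/4]$, so $\langle\psi(g)\rangle<1/M$.

Let $\ell$ be the linear function for which $\ell(g_i)$ is the integer nearest to $\psi(g_i)$. Then $|\psi-\ell|\le3/M$ on $X$. Every lattice point is congruent to a point of $X$ modulo $g_1,g_2,g_3$. Hence the image of $\ell(\mathbb Z^3)$ in $\mathbb R/\mathbb Z$ is a subgroup lying within $4/M$ of zero, and so it is trivial. We conclude that

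$$\ell(\mathbb Z^3)\subseteq\mathbb Z,\qquad|\psi(v)-\ell(v)|\le\|v\|/1500\quad\text{for all }v\in\mathbb R^3. \tag{3}$$

In particular $\ell(E)=1$, and every lattice point of $Q$ lies in one of the two faces

$$Q_i=Q\cap\{\ell=i\},\qquad i=0,1 .$$

We may assume that $\ell(e_1)\ge0$. If not, move the origin to $E$ and replace $\psi,\ell,E$ by their negatives.

By (3), a vertex of $\Pi$ minimizing $\psi$ comes from $Q_0$, and one maximizing $\psi$ comes from $Q_1$. So some edge of $\Pi$ joins $\pi A_0$ to $\pi A_1$, where $A_i\in Q_i$. Let $\chi$ be the affine function, constant in the direction $e_1$, with

$$\chi(A_0)=\chi(A_1)=0,\qquad\chi(Q)=[0,1].$$

Denote its linear part by $\bar\chi$. Choose $a'\in\Pi-\Pi$ with $\bar\chi(a')=1$. For any $v\in\mathbb R^3$ we can write $\pi v=\alpha\,\pi(A_1-A_0)+\bar\chi(v)a'$. Since $\psi(A_1-A_0)\ge1/2$, we have $|\alpha|\le2|\psi(v)|+2|\bar\chi(v)|$. Therefore

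$$|\pi v|\le3|\bar\chi(v)|+2|\psi(v)|. \tag{4}$$

**Moves within a face** Write $\chi(Q_i)=[0,a_i]$ and $a=\min(a_0,a_1)$. Choose one of the two faces with $a_i=a$ and call it *narrow*.

Every later state has at least two configurations of its support in the narrow face. Indeed, the free machines put total weight $\ell(b')$ on $Q_1$ and $m'-\ell(b')$ on $Q_0$, and both numbers are integers. If the narrow face contained at most one supported configuration, we could assign that configuration integrally and apply Lemma 4 to the other face.

We can therefore condition on $648N$ pairs of distinct configurations in the narrow face. Each pair gives a move $f$, which we orient so that

$$\ell(f)=0,\qquad\|f\|\le1,\qquad|\bar\chi(f)|\le a,\qquad h(f)\le0 .$$

Keep $81N$ of these moves whose projections lie in one closed quadrant and whose values $\bar\chi(f)$ are all nonnegative or all nonpositive. Let $F_0=0,F_1,F_2,\dots$ be their partial sums.

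The projections of the moves are nonzero integer vectors in one quadrant, so $|\pi F_j|\ge j/(2N)$. Let $J$ be the first index with $|\pi F_J|>40$. Then $|\pi F_j|\le41$ for all $j\le J$.

**Case 2a: $|\psi(F_j)|\ge1/4$ for some $j\le J$.** Take the first such $j$. By (3), each move changes $\psi$ by at most $1/1500$, so $\langle\psi(F_j)\rangle\ge1/4$. Lemma 6 gives a leftover $z$ with $\|z-x\|\le3$. One of $z$ and $z+F_j$ is well placed, and we can reach the latter by applying the first $j$ moves. The claim yields a schedule.

**Case 2b: $|\psi(F_j)|<1/4$ for all $j\le J$.** By (4), $|\bar\chi(F_J)|>13$. Choose $x'$ with

$$\psi(x')=0,\qquad h(x')=-10,\qquad\chi(x')=-7\operatorname{sign}\bar\chi(F_J).$$

Then $|\bar\chi(x')|\le8$, so (4) and (1) give $\|x'\|\le58$.

Lemma 6 gives a leftover $z$ with $\|z-x'\|\le3$. By (3), the integer $\ell(z)$ has absolute value at most 3. Replace $z$ by $z-\ell(z)E$, switching machines between $0$ and $E$ to compensate. Now $\ell(z)=0$ and $\|z-x'\|\le6$.

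The sequence $\chi(z+F_j)$, for $j=0,\dots,J$, either increases from a value in $[-13,-1]$ or decreases from a value in $[1,13]$. It travels more than 13 in steps of at most $a\le1$. So some $z^*=z+F_j$ has $\chi(z^*)\in[0,a]$, and we apply the moves leading to it. This point also satisfies

$$\ell(z^*)=0,\qquad h(z^*)\le-4,\qquad|\psi(z^*)|\le\frac{64}{1500}+\frac14<0.3 .$$

Choose points $B_i\in Q_i$ with $\chi(B_i)=\chi(z^*)$. The vectors $B_1-B_0$ and $e_1$ span the kernel of $\bar\chi$, so

$$z^*=B_0+\theta(B_1-B_0)-te_1$$

for some reals $\theta$ and $t$. We apply $\psi$, $h$ and $\ell$ to this equation in turn.

- Since $|\psi(B_0)|\le1/1500$ and $\psi(B_1-B_0)\ge1/2$, we get $|\theta|<1$.
- The heights then give $t\|e_1\|\ge-1-1+4>0$.
- Finally, $\ell$ gives $\theta=t\,\ell(e_1)\ge0$.

Thus $z^*$ lies below a point of the segment $[B_0,B_1]\subseteq Q$, and it is usable.

Every case produces a schedule after $O(N)$ conditionings, which contradicts infeasibility. □

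## 4 Integrality gap after $r$ rounds of LS (Theorem 1(ii))

By Lemma 3, a gap can survive $r$ rounds only if $p_1=O(T/r)$. We gain a second factor of $r$ by conditioning until the hull is thin. The next lemma turns thinness into a bound on the makespan.

**Lemma 9** *Let $Q\subseteq P$ be a three-dimensional lattice polytope, and let $(s,k)$ be $200$-deep in $Q$. Suppose a linear function $w$ satisfies $1-\tau\le w\le1$ on $Q$, where $\tau\le1/4$. Then the jobs counted by $s$ can be scheduled on $k$ machines with makespan at most $(1+4\tau)T$.*

*Proof* Choose vertices $A,B,C$ of $Q$ that maximize $|\det(A,B,C)|$. They form a basis of $\mathbb R^3$, in which every point of $Q$ has coordinates in $[-1,1]$. Let $\lambda(x)$ be the sum of the coordinates of $x$ in this basis. Then $|\lambda-w|\le3\tau$ on $Q$, so

$$0<\eta:=\max_{x\in Q}|\lambda(x)-1|\le4\tau\le1 .$$

Let $D$ be a vertex attaining this maximum, and define

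$$\mathcal X=\{x\in\mathbb Z^3\cap\operatorname{cone}(A,B,C):|\lambda(x)-1|\le\eta\}.$$

Every point of $\mathcal X$ is a nonnegative integer vector of load at most $(1+\eta)T$.

Let $\Gamma$ be the lattice generated by $B-A$, $C-A$ and $D-A$, and consider the finite group $G=\mathbb Z^3/\Gamma$. Let $U\subseteq G$ consist of the classes of $x-A$ for $x\in\mathcal X$. We show that $U\cup(-U)=G$.

Every class has a representative $g$ with $|\lambda(g)|\le\eta$, obtained by subtracting a multiple of $D-A$. Its coordinates $g_A,g_B,g_C$ satisfy

$$\sum_i\lfloor g_i\rfloor+\sum_i\lfloor-g_i\rfloor\ge-3 .$$

After replacing $g$ by $-g$ if necessary, the first sum is at least $-1$. The integer parts of the coordinates of $A+g$ then have a nonnegative sum. Adding integer multiples of $B-A$ and $C-A$ makes all three coordinates nonnegative without changing $\lambda$. The resulting point lies in $\mathcal X$, as required.

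Since also $0\in U$, we have $|U|>|G|/2$. Hence $U+U=G$.

Apply Lemma 6 with target $A$, prescribing 45 copies of each of $A,B,C,D$. Let $z$ be the leftover. There are $x,x'\in\mathcal X$ and integers $n_B,n_C,n_D$ with

$$v:=z+A-x-x'=n_B(B-A)+n_C(C-A)+n_D(D-A).$$

As $\|z-A\|\le3$, we have $|\lambda(v)|\le6\eta+2\eta$, and so $|n_D|\le8$. The $B$- and $C$-coordinates of $v$ are at most $6+2+2$ in absolute value. Hence $|n_B|,|n_C|\le18$.

Replace $z$ and one copy of $A$ by $x$ and $x'$. Restore the sum by changing the multiplicities of $A,B,C,D$ according to $v$. Each multiplicity changes by at most 44, so all remain nonnegative. The number of machines is unchanged. □

*Proof of Theorem 1(ii)* Suppose level $r$ of LS is nonempty for the target $T$. All jobs have size at most $T$ and the total size is at most $mT$, so list scheduling gives makespan at most $2T$. We may therefore assume that $r$ exceeds a large constant. We may also assume that the instance is infeasible.

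Put $N=\lfloor T/p_1\rfloor$. Then $P\subseteq[0,N]^3$, and Lemma 3 gives $N>r/c$.

First suppose $N\ge r^2$. By Lemma 4 applied to $\pi P$, the jobs of sizes $p_2$ and $p_3$ can be scheduled within $T$. Add the jobs of size $p_1$ one at a time, each to a least loaded machine. The makespan is at most $T+p_1\le(1+1/r^2)T$.

Now suppose $N<r^2$. By Lemma 5, the nonnegative vector $(b+e_1)/m$ lies outside $P$. The only facets of $P$ through the origin lie in the coordinate planes. So there is a linear function $w$ with $w\le1$ on $P$ and $w(b+e_1)>m$. Since $Ne_1\in P$,

$$m-w(b)<w(e_1)\le1/N .$$

Put $\tau=2/(rN)$. As long as the support contains a configuration $C$ with $w(C)<1-\tau$, condition on one. Each step reduces the nonnegative quantity $m'-w(b')$ by more than $\tau$, so there are fewer than $r/2$ steps.

Next apply Lemma 7 with $K=200$. This takes $O(\log r)\le r/2$ further conditionings. The resulting pool is 200-deep in a polytope on which $1-\tau\le w\le1$. Lemma 9 schedules the pool, and all other machines already hold configurations. The makespan is at most

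$$\Bigl(1+\frac8{rN}\Bigr)T\le\Bigl(1+\frac{8c}{r^2}\Bigr)T .$$

The matching lower bound was proved in Sect. 2. □

## 5 Discussion

Theorem 1 settles the least number of sizes and both rates for three sizes. Several questions remain.

**The constants** We have not optimized the constants in Sects. 3 and 4. We also do not know the exact value of $\lim_{r\to\infty}\gamma_4(r)$, only that it is at least $19/18$.

**Other basic relaxations** Our upper bounds fix the whole contents of a machine in one round. The assignment LP, whose variables place single jobs, does not allow this. The upper bounds proved here therefore do not cover it.

**Other scheduling problems** The proof of Lemma 3 uses only that the configurations are the lattice points of a down-closed polytope in $\mathbb R^3_{\ge0}$. Thus $O(\sqrt n)$ rounds also decide feasibility for three job types when identical machines have several resource capacities or a bound on their number of jobs. Machines of different speeds have different configuration polytopes, and it would be interesting to find the corresponding thresholds for them.
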